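\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Hardening Infinite Tree Ensembles:\\ The Exact Range of the Tree Neural Tangent Kernel\\ and a Support Vector Limit Beyond It}
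\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soft tree replaces each split of a decision tree by a smooth function whose steepness is set by a factor $\alpha$. For fixed $\alpha$, an ensemble of $M\to\infty$ soft trees is known to be described by the \emph{Tree Neural Tangent Kernel} (TNTK). We let $\alpha$ grow with $M$ at an arbitrary rate and identify the limit of training, for every fixed tree architecture. The TNTK describes the whole of training if and only if $\alpha=o(\sqrt M)$. When $\alpha$ is proportional to $\sqrt M$, the rescaled kernel converges to an explicit limit that changes during training. For harder splits the ensemble still fits every label, but its test predictions converge to those of \emph{support vector regression} with the partition kernel of hard random trees. For error-function splits and depth $d$, the half-width of the insensitive tube is the limit of $d\sqrt{M\log M}/(\pi\alpha)$.
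\end{abstract}

\section{Introduction}
The splitting rules of a decision tree have no useful gradient. A \emph{soft tree} smooths them, so that rules and leaf values can be trained together \citep{kontschieder,popov}. A scaling factor $\alpha$ controls the steepness of the smoothed rule \citep{frosst}, and hard splits are recovered as $\alpha\to\infty$.

\citet{ks22} proved that the Neural Tangent Kernel (NTK) \citep{jacot} of an ensemble of $M$ soft perfect binary trees converges to a closed-form kernel, the TNTK, as $M\to\infty$. They also showed that it stays there during training. They later extended the limit to arbitrary architectures and to axis-aligned splits \citep{ks23,ks24}. These theorems hold $\alpha$ fixed. Large $\alpha$ is nevertheless the case of interest: the TNTK is nearly linear for small $\alpha$, and the experiments of \citet{ks22} go up to $\alpha=64$. Section~4.1.3 of that paper notes that its training argument fails for hard splits and leaves that case open.

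In this paper we remove the assumption that $\alpha$ is fixed. We find the exact range of $\alpha$ in which the limit theorem holds, and the limits that replace it outside this range. We obtain the following results.
\begin{itemize}
\item \textbf{Convergence to the TNTK, uniformly in hardness and time.}
The kernel stays within $\mathcal O(\alpha/\sqrt M)$ of the TNTK throughout training, each entry being measured on its natural scale. Test predictions are within $\mathcal O(1/\sqrt M)$ of TNTK regression. The constants do not depend on $\alpha$ (Section~\ref{sec:sub}).

\item \textbf{A moving kernel at the critical scale.}
For $\alpha$ proportional to $\sqrt M$, the rescaled kernel has a deterministic limit that depends on the time and the labels. It is given by one scalar differential equation per sample (Section~\ref{sec:crit}).

\item \textbf{Support vector regression from hard splits.}
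For $\alpha\gg\sqrt M$, unregularized training on the squared loss produces the test predictions of $\eps$-insensitive support vector regression. We compute $\eps$, including its constant (Section~\ref{sec:super}).

\item \textbf{The exact range of the TNTK.}
The TNTK describes training if and only if $\alpha=o(\sqrt M)$ (Section~\ref{sec:iff}). The failure can be invisible at initialization (Section~\ref{sec:init}). Oblivious and ordinary trees have the same limits in all three regimes (Section~\ref{sec:obl}).
\end{itemize}

\section{Background and related work}
\subsection{Soft tree}
Fix a finite binary tree with $\mathcal L\ge2$ leaves in which every internal node has two children. Each internal node uses one of $\mathcal N$ \emph{gates}. Several nodes may share a gate, provided that no gate occurs twice on a path from the root to a leaf. This covers trees of any shape, as well as oblivious trees, which use one gate per level. Let $d_\ell$ be the depth of leaf $\ell$, and let
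\[
\bar d=\sum_{\ell=1}^{\mathcal L}d_\ell\,2^{-d_\ell}
\]
be the mean length of a random path. A perfect binary tree of depth $d$ has $\bar d=d$.

Given gate values $\bg\in[0,1]^{\mathcal N}$, let $\mu_\ell(\bg)$ be the product, along the path to leaf $\ell$, of $g_n$ for each left turn at gate $n$ and $1-g_n$ for each right turn. Then $\bmu(\bg)=(\mu_\ell(\bg))_\ell$ is a probability vector. Tree $m$ has gate weights $\bw_{m,n}\in\R^F$ and leaf values $\bpi_m\in\R^{\mathcal L}$. With a decision function $\sigma$, the ensemble outputs
\[
f(\bx,\bth)=\frac1{\sqrt M}\sum_{m=1}^M\Bigl\langle\bpi_m,\ \bmu\bigl(\sigma(\bw_{m,1}^\top\bx),\dots,\sigma(\bw_{m,\mathcal N}^\top\bx)\bigr)\Bigr\rangle ,
\]
where $\bth$ collects all parameters. They are initialized as independent standard Gaussians.

\subsection{Neural tangent kernel}
The NTK at training time $\tau$ is $\widehat\Theta_\tau(\bx,\bx')=\langle\nabla_{\bth}f(\bx,\bth_\tau),\nabla_{\bth}f(\bx',\bth_\tau)\rangle$. For a standard Gaussian vector $\bw$, put
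\[
\Sigma=\bx^\top\bx',\qquad \mathcal T=\E[\sigma(\bw^\top\bx)\sigma(\bw^\top\bx')],\qquad \dot{\mathcal T}=\E[\sigma'(\bw^\top\bx)\sigma'(\bw^\top\bx')].
\]
For a fixed decision function with scaling factor $\alpha$, the kernel $\widehat\Theta_0$ converges in probability to the TNTK
\begin{equation}\label{eq:tntk}
\Theta_\alpha(\bx,\bx')=\sum_{\ell=1}^{\mathcal L}\Bigl(d_\ell\,\Sigma\,\mathcal T^{d_\ell-1}\dot{\mathcal T}+\mathcal T^{d_\ell}\Bigr).
\end{equation}
This is Theorem~1 of \citet{ks22} for perfect binary trees and Theorem~3 of \citet{ks23} for general shapes. Both papers bound the change of the kernel during training by $\mathcal O(1/\sqrt M)$, with a constant that depends on $\alpha$.

The closest work on steep nonlinearities is that of \citet{eilers}, on multi-layer perceptrons. They send the width to infinity first and the steepness afterwards. They find that the diagonal of the NTK diverges and that the mean prediction vanishes off the training set. For trees, this behavior is the case $\eps=\infty$ below. \citet{rastegar} compares the soft and hard population losses of mixtures of experts through thin layers around the routing boundaries. Our boundary layers lie in parameter space, and we follow their motion during training.

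Interpolants made of a smooth part and spikes at the samples were described for tree ensembles by \citet{wyner}. \citet{haas} build such spikes into kernels and activation functions, where they imitate a ridge penalty. The spikes found here saturate, and this produces an insensitive tube. \citet{linli} train infinite ensembles by solving a support vector problem explicitly, whereas here that problem arises from gradient flow.

\section{Setup}
We write $\sigma(q)=s(\alpha q)$ with $\alpha\ge\alpha_0$, where $\alpha_0>0$ is fixed. The profile $s\in C^2(\R)$ satisfies $s'>0$, $s(-z)=1-s(z)$, $s(\infty)=1$ and, for some $C>0$ and $p\ge1$,
\begin{equation}\label{eq:s}
s'(z)+|s''(z)|\le Ce^{-|z|},\qquad \lim_{|z|\to\infty}\frac{-\log s'(z)}{|z|^p}=1 .
\end{equation}
The error function profile $s=\frac12\operatorname{erf}+\frac12$ of \citet{ks22} has $p=2$. The logistic sigmoid has $p=1$.

We fix training inputs $\bx_1,\dots,\bx_N$ with labels $\by\in\R^N$, and test inputs $\bx_{N+1},\dots,\bx_{N'}$. All inputs are unit vectors, and $\bx_i\neq\pm\bx_j$ for $i\ne j$.\footnote{Antipodal inputs cannot occur if a positive feature is appended to represent the bias. Some restriction on them is needed: at depth $1$, the sum $f(\bx,\bth)+f(-\bx,\bth)$ does not depend on $\bx$, so two antipodal pairs make the kernel matrix singular.} Following \citet{chizat} and the trajectory experiments of \citet{ks22}, we subtract the initial output. The prediction and the residual are
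\[
h_\tau(\bx)=f(\bx,\bth_\tau)-f(\bx,\bth_0),\qquad r_i(\tau)=y_i-h_\tau(\bx_i)\quad(i\le N).
\]
All parameters follow the gradient flow of $\frac12\|\br\|^2$.

Let $\widehat\bH_\tau$ and $\bH$ be the matrices of $\widehat\Theta_\tau$ and $\Theta_\alpha$ on the training inputs. The trajectory predicted by the TNTK is
\[
h^\Theta_\tau(\bx)=\sum_{j\le N}\Theta_\alpha(\bx,\bx_j)\bigl[\bH^{-1}(\bI-e^{-\bH\tau})\by\bigr]_j .
\]
The factor $\alpha=\alpha_M$ may depend on $M$, and the key ratio is
\[
\beta=\alpha/\sqrt M .
\]
Limits are taken as $M\to\infty$, possibly along a subsequence, with the architecture, the profile and the data fixed. Unmarked norms are Euclidean or spectral norms.

\section{Theoretical results}
\subsection{Limits of the ensemble under growing hardness}
We treat the cases $\beta\to0$, $\beta\to\beta_*\in(0,\infty)$ and $\beta\to\infty$ in turn. Every sequence $\alpha_M\ge\alpha_0$ has a subsequence covered by one of the three theorems. All proofs are in the appendix.

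\subsubsection{Uniform convergence to the TNTK}\label{sec:sub}
The diagonal entries of the TNTK have order $\alpha$, while the other entries are bounded (Lemma~\ref{lem:kernel}). We control each entry on its own scale.

\begin{theorem}\label{thm:sub}
For every $\delta\in(0,1)$ there are $b,C>0$, independent of $M$ and $\alpha$, with the following property. If $\alpha_0\le\alpha\le b\sqrt M$, then with probability at least $1-\delta$, for all $i,j\le N'$,
\begin{align}
\sup_{\tau\ge0}\bigl|\widehat\Theta_\tau(\bx_i,\bx_j)-\Theta_\alpha(\bx_i,\bx_j)\bigr|
&\le \frac{C\alpha}{\sqrt M}\times\begin{cases}\alpha,&i=j,\\ 1,&i\ne j,\end{cases}\label{eq:subk}\\
\sup_{\tau\ge0}\bigl|h_\tau(\bx_i)-h^\Theta_\tau(\bx_i)\bigr|
&\le \frac{C}{\sqrt M}\times\begin{cases}\alpha,&i\le N,\\ 1,&i>N.\end{cases}\label{eq:subh}
\end{align}
\end{theorem}

For fixed $\alpha$, the bound \eqref{eq:subk} gives both the limit \eqref{eq:tntk} and the constancy of the kernel. The proof uses the stopping-time argument of \citet{du} and \citet{lee}. To reach the correct power of $\alpha$ without a logarithmic loss, we replace the worst-case Lipschitz constant by a random envelope for each tree. This envelope reflects that only a fraction of order $1/\alpha$ of the gates responds to a given input.

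\subsubsection{Change of the kernel at the critical scale}\label{sec:crit}
Let $\Phi_a(z)$ be the position at time $a\in\R$ of the solution of $\dot z=s'(z)$ started at $z$. With a centered Gaussian variable $\xi$ of variance $2$, define
\begin{equation}\label{eq:Psi}
J(a)=\int_\R\bigl[s(\Phi_a(z))-s(z)\bigr]dz,\qquad
\Psi(v)=\frac{\bar d}{\sqrt{2\pi}}\;\E\bigl[\xi\,J(\xi v)\bigr].
\end{equation}
Lemma~\ref{lem:J} shows that $\Psi$ is an odd increasing bijection of $\R$ and that
\[
0<\Psi'(v)<\Psi'(0)=\lim_{\alpha\to\infty}\Theta_\alpha(\bx_i,\bx_i)/\alpha\qquad(v\ne0).
\]

\begin{theorem}\label{thm:crit}
Suppose that $\alpha/\sqrt M\to\beta_*\in(0,\infty)$. For $i\le N$, let $v_i$ solve
\[
v_i'(t)=\beta_*y_i-\Psi(v_i(t)),\qquad v_i(0)=0 .
\]
Then, for $i,j\le N$, in probability and uniformly in $t\ge0$,
\[
\frac1\alpha\widehat\Theta_{t/\alpha}(\bx_i,\bx_j)\to\one_{i=j}\,\Psi'(v_i(t)),\qquad
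h_{t/\alpha}(\bx_i)\to\frac{\Psi(v_i(t))}{\beta_*}.
\]
At every test input, $\sup_\tau|h_\tau(\bx_i)|\to0$ in probability.
\end{theorem}

The rescaled diagonal entry thus starts at the TNTK value $\Psi'(0)$ and ends at $\Psi'(\Psi^{-1}(\beta_*y_i))$. The final value is strictly smaller whenever $y_i\ne0$.

\subsubsection{Support vector limit for harder splits}\label{sec:super}
The probability that a hard random tree sends $\bx$ and $\bx'$ to the same leaf is
\[
K(\bx,\bx')=\sum_{\ell=1}^{\mathcal L}\Bigl(\frac12-\frac{\arccos(\bx^\top\bx')}{2\pi}\Bigr)^{d_\ell}.
\]
This is a random partition kernel \citep{breiman,davies}. Its matrix $\bK$ on the training inputs has smallest eigenvalue $\lambda_K>0$ (Lemma~\ref{lem:kernel}). Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put
\begin{equation}\label{eq:eps}
\eps_M=\frac{\sqrt2\,\bar d}{\pi}\cdot\frac{\sqrt M\,\bigl(\tfrac12\log M\bigr)^{1/p}}{\alpha}.
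\end{equation}
For $0\le\eps<\infty$, let $\bu^\eps$ solve
\begin{equation}\label{eq:flow}
\dot\bu^\eps\in\by-\bK\bu^\eps-\eps\,\partial\|\bu^\eps\|_1\quad\text{for a.e.\ }\tau,\qquad\bu^\eps(0)=0 .
\end{equation}
This is the subgradient flow of a finite convex function on $\R^N$. Such a flow has a unique Lipschitz solution from every starting point \citep[Theorem~3.1]{brezis}. We set $\bu^\infty\equiv0$ and $h^\eps_\tau=\sum_{j\le N}u_j^\eps(\tau)K(\cdot,\bx_j)$.

\begin{theorem}\label{thm:super}
Suppose that $\alpha/\sqrt M\to\infty$ and $\eps_M\to\eps\in[0,\infty]$.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|\br(\tau)\|\le e^{-\lambda_K\tau/2}\|\by\|$ for all $\tau\ge0$.
\item[(b)] At every test input, $\sup_{\tau\ge0}|h_\tau(\bx_i)-h_\tau^\eps(\bx_i)|\to0$ in probability.
\item[(c)] As $\tau\to\infty$, the function $h^\eps_\tau$ converges to the unique solution of
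\begin{equation}\label{eq:svr}
\min_{h\in\mathcal H_K}\|h\|_{\mathcal H_K}\quad\text{subject to}\quad|h(\bx_i)-y_i|\le\eps\quad(i\le N).
\end{equation}
\item[(d)] For every fixed $t\ge0$ and $i\le N$, $h_{t/\alpha}(\bx_i)\to0$ in probability.
\end{enumerate}
\end{theorem}

Problem \eqref{eq:svr} is $\eps$-insensitive support vector regression without slack variables or intercept \citep{vapnik,smola}. Its solution is in general nonlinear in $\by$, and samples strictly inside the tube have coefficient zero. Hence least-squares regression with a fixed kernel cannot reproduce this limit. The theorem places no upper bound on $\alpha$.

\textbf{Remarks.}
The mechanism behind the proof is the following. A gate moves appreciably only if its hyperplane passes within about $(\frac12\log M)^{1/p}/\alpha$ of a training input. Almost every such gate is close to just one input, so its motion is invisible at the others. Flipping all the helpful gates near $\bx_i$ changes the output at $\bx_i$ by about $\eps_M$. The gates move much faster than the leaves. They therefore absorb any discrepancy up to $\eps_M$, and the leaves fit the remainder with the kernel $K$.

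\subsubsection{Exact range of the TNTK}\label{sec:iff}
Together, the three theorems show that the range in Theorem~\ref{thm:sub} is optimal.

\begin{corollary}\label{cor:iff}
Let $\by\ne0$. For any sequence $\alpha=\alpha_M\ge\alpha_0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\alpha=o(\sqrt M)$;
\item[(ii)] $\sup_{\tau\ge0}\|\widehat\bH_\tau-\bH\|/\|\bH\|\to0$ in probability;
\item[(iii)] $\sup_{\tau\ge0}\max_{i\le N}|h_\tau(\bx_i)-h^\Theta_\tau(\bx_i)|\to0$ in probability.
\end{enumerate}
\end{corollary}

\subsection{Implications for practical techniques}
\subsubsection{Checking the kernel at initialization}\label{sec:init}
It is common to compare the initial kernel of a finite ensemble with its limit. For hard splits, this comparison can succeed although the kernel predicts the wrong function.

\begin{corollary}\label{cor:init}
Suppose that $\sqrt M(\log M)^{1/p}\ll\alpha\ll M$. Then $\|\widehat\bH_0-\bH\|/\|\bH\|\to0$ in probability. However, at every test input $\bx$ the final predictions satisfy
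\[
h^\Theta_\infty(\bx)\to0,\qquad h_\infty(\bx)\to\sum_{j\le N}K(\bx,\bx_j)[\bK^{-1}\by]_j\quad\text{in probability}.
\]
\end{corollary}

\subsubsection{Oblivious and asymmetric trees}\label{sec:obl}
The objects $\Theta_\alpha$, $\Psi$, $K$ and $\eps_M$ depend on the architecture only through the leaf depths. For fixed $\alpha$, oblivious and ordinary trees are known to have the same limit \citep{ks22}, as are trees with equally many leaves at each depth \citep{ks23}. Theorems~\ref{thm:crit} and~\ref{thm:super} extend both equivalences to regimes where the kernel is no longer constant.

\subsubsection{Effect of the decision function and the depth}
For perfect binary trees of depth $d$, formula \eqref{eq:eps} reads
\[
\eps_M=\frac{d\sqrt{M\log M}}{\pi\alpha}\quad\text{(error function)},\qquad
\eps_M=\frac{d\sqrt M\log M}{\sqrt2\,\pi\alpha}\quad\text{(sigmoid)}.
\]
These two profiles are often treated as interchangeable, but their tails lead to tubes of different orders. More trees and deeper trees widen the tube, and harder splits narrow it. With one training sample, the limit of the final test prediction is
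\[
\sgn(y_1)\,\max(|y_1|-\eps,0)\,\Bigl(1-\frac{\arccos(\bx^\top\bx_1)}{\pi}\Bigr)^{d}.
\]
For any $N$, if $\eps\ge\|\by\|_\infty$, the ensemble memorizes the labels and predicts zero at all test inputs.

\section{Conclusion}
We have extended the limit theorem for soft tree ensembles to splits that harden as the ensemble grows. The TNTK describes training exactly when $\alpha=o(\sqrt M)$. A moving kernel replaces it at $\alpha\asymp\sqrt M$, and support vector regression gives the test predictions beyond that scale. The results concern gradient flow with a fixed architecture and fixed data. Theorems~\ref{thm:crit} and~\ref{thm:super} give no rate, and we have not tested numerically how large $M$ must be. Profiles whose derivative vanishes outside an interval, such as sparsemax, are not covered.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:sub}}
We first fix notation for all appendices. Constants $C$ may depend on the fixed objects of the setup and on fixed auxiliary numbers, but never on $M$, $\alpha$ or $\tau$. Let $\varphi$ be the standard Gaussian density, and put
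\[
\gamma=\alpha^2/\sqrt M,\qquad\Sigma_{ij}=\bx_i^\top\bx_j,\qquad
\bu(\tau)=\int_0^\tau\br,\qquad U(\tau)=\int_0^\tau\|\br\|_1 .
\]
We set $r_i=u_i=0$ for test indices. We omit the tree index $m$, also under $\sum_m$, and write
\[
z_{n,i}=\alpha\bw_n^\top\bx_i,\quad \bg_i=(s(z_{n,i}))_n,\quad\bmu_i=\bmu(\bg_i),\quad
c_{n,i}=\langle\bpi,\partial_n\bmu(\bg_i)\rangle,\quad P=1+\|\bpi(0)\|_\infty .
\]
The probability vector $\bmu$ is affine in each gate value. Hence $\partial_n\bmu$ does not depend on $g_n$, and $\|\partial_n\bmu\|_1\le2$, $\|\partial_n\partial_{n'}\bmu\|_1\le4$.

The gradient flow reads
\begin{equation}\label{eq:gf}
\dot\bpi=\frac1{\sqrt M}\sum_jr_j\bmu_j,\qquad
\dot z_{n,i}=\gamma\sum_j\Sigma_{ij}\,r_j\,c_{n,j}\,s'(z_{n,j}).
\end{equation}
It exists for all times, because the vector field is $C^1$ and $\int\|\dot\bth\|^2\le\|\by\|^2/2$. It satisfies
\begin{equation}\label{eq:basic}
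\dot\br=-\widehat\bH_\tau\br,\qquad\|\br(\tau)\|\le\|\by\|,\qquad\|\bpi(\tau)-\bpi(0)\|_\infty\le U(\tau)/\sqrt M .
\end{equation}
The kernel is $\widehat\Theta_\tau(\bx_i,\bx_j)=M^{-1}\sum_mk_{ij}(\tau)$, where
\begin{equation}\label{eq:k}
k_{ij}=\langle\bmu_i,\bmu_j\rangle+\alpha^2\Sigma_{ij}\sum_nc_{n,i}c_{n,j}\,s'(z_{n,i})s'(z_{n,j}).
\end{equation}
Each of the two terms defines a positive semidefinite matrix.

Let $z^0_{n,i}=z_{n,i}(0)$. These variables are independent of $P$, and $P$ has all exponential moments. Each $z^0_{n,i}$ has density $\varphi(z/\alpha)/\alpha\le C/\alpha$. Since $\bx_i\ne\pm\bx_j$, any two of them with different index pairs have a joint density at most $C/\alpha^2$. We call these the \emph{density bounds}.

\begin{lemma}\label{lem:kernel}
We have $\E k_{ij}(0)=\Theta_\alpha(\bx_i,\bx_j)$, and $|\Theta_\alpha(\bx_i,\bx_j)|\le C$ for $i\ne j$. As $\alpha\to\infty$,
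\[
\bH/\alpha\to\kappa\bI,\qquad\kappa=2\bar d\,\varphi(0)\int_\R s'(z)^2dz .
\]
There is $\lambda>0$ such that $2\lambda\alpha\bI\preceq\bH\preceq C\alpha\bI$ for all $\alpha\ge\alpha_0$. The matrix $\bK$ is positive definite.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\nu_{ii}=\alpha$ and $\nu_{ij}=1$ for $i\neq j$. For each tree define
\[
A_{ij}=1+\alpha^2\sum_ne^{-|z^0_{n,i}|-|z^0_{n,j}|}.
\]
The density bounds give $\E A_{ij}\le C\nu_{ij}$ and $\E A_{ij}^2\le C\alpha^2\nu_{ij}$. We have $|k_{ij}(0)|\le CP^2A_{ij}$, and the trees are independent at initialization. Therefore, for all $\alpha\ge\alpha_0$,
\begin{equation}\label{eq:var}
\E\bigl|\widehat\Theta_0(\bx_i,\bx_j)-\Theta_\alpha(\bx_i,\bx_j)\bigr|^2\le C\beta^2\nu_{ij}.
\end{equation}

Assume $\beta\le1$. Let $R=1+\sqrt N\|\by\|/\lambda$, and let $\tau_*$ be the first time at which $U=R/\alpha$. For $\tau<\tau_*$, \eqref{eq:basic} gives $\|\bpi(\tau)-\bpi(0)\|_\infty\le R\beta/\alpha_0^2$, so that $|c_{n,i}|\le CP$. By \eqref{eq:gf},
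\[
|z_{n,i}(\tau)-z^0_{n,i}|\le C\gamma PU(\tau)\le C\beta P .
\]
It follows that $\|\bmu_i(\tau)-\bmu_i(0)\|_1\le C\beta P$ and $|c_{n,i}(\tau)-c_{n,i}(0)|\le C\beta P^2$. By \eqref{eq:s},
\[
s'(z_{n,i}(\tau))\le Ce^{CP}e^{-|z^0_{n,i}|},\qquad
|s'(z_{n,i}(\tau))-s'(z^0_{n,i})|\le C\beta Pe^{CP}e^{-|z^0_{n,i}|}.
\]
Changing one factor of \eqref{eq:k} at a time, we obtain
\[
\sup_{\tau<\tau_*}|k_{ij}(\tau)-k_{ij}(0)|\le C\beta e^{CP}A_{ij}.
\]
The right-hand side depends only on the initialization, and its mean is at most $C\beta\nu_{ij}$. Apply Markov's inequality to its average over the trees, and Chebyshev's inequality to \eqref{eq:var}. With probability at least $1-\delta$, the bound \eqref{eq:subk} then holds on $[0,\tau_*)$.

For small enough $b$, this bound implies $\widehat\bH_\tau\succeq\lambda\alpha\bI$ on $[0,\tau_*)$. There we have $\|\br(\tau)\|\le e^{-\lambda\alpha\tau}\|\by\|$, and hence $U\le(R-1)/\alpha$. By continuity $\tau_*=\infty$, which proves \eqref{eq:subk}.

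Put $\br^\Theta(\tau)=e^{-\bH\tau}\by$ and $\Delta=\sup_\tau\|\widehat\bH_\tau-\bH\|$. Whenever $\Delta\le\lambda\alpha$, variation of constants gives
\begin{equation}\label{eq:duhamel}
\|\br(\tau)-\br^\Theta(\tau)\|=\Bigl\|\int_0^\tau e^{-\bH(\tau-\tau')}(\widehat\bH_{\tau'}-\bH)\br(\tau')\,d\tau'\Bigr\|\le\Delta\,\tau e^{-\lambda\alpha\tau}\|\by\| .
\end{equation}
Since $\Delta\le C\beta\alpha$, the right-hand side is at most $C\beta$, which is \eqref{eq:subh} for $i\le N$. Its integral over $\tau$ is at most $C\beta/\alpha$. At a test input we have $\dot h_\tau(\bx_i)=\sum_{j\le N}\widehat\Theta_\tau(\bx_i,\bx_j)r_j$, and the analogous identity holds for $h^\Theta$. Only off-diagonal entries occur, so
\[
|h_\tau(\bx_i)-h_\tau^\Theta(\bx_i)|\le C\beta U(\tau)+C\int_0^\infty\|\br-\br^\Theta\|\le\frac{C\beta}{\alpha}=\frac C{\sqrt M}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}
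\begin{proof}
The mean is computed path by path, as in \citet{ks23}. Averaging over the leaf values turns $c_{n,i}c_{n,j}$ into $\sum_\ell\partial_n\mu_\ell(\bg_i)\,\partial_n\mu_\ell(\bg_j)$. The $d_\ell$ gates on the path to $\ell$ are independent, and $\bw\mapsto-\bw$ exchanges $\sigma$ and $1-\sigma$. So leaf $\ell$ contributes $\mathcal T^{d_\ell}+d_\ell\Sigma\mathcal T^{d_\ell-1}\dot{\mathcal T}$ to $\E k_{ij}(0)$.

For $i\ne j$, the density bounds give $\dot{\mathcal T}=\alpha^2\E[s'(z^0_{n,i})s'(z^0_{n,j})]\le C$. For $i=j$ and $\alpha\to\infty$, we have $\mathcal T\to1/2$ and $\dot{\mathcal T}/\alpha=\int s'(z)^2\varphi(z/\alpha)dz\to\varphi(0)\int s'^2$. Thus $\bH/\alpha\to\kappa\bI$.

Next we show that the matrix of $\mathcal T$ is positive definite. A null vector $(a_j)$ satisfies $\sum_ja_j\sigma(\bw^\top\bx_j)=0$ for all $\bw$. Fix $i$, and choose $\bw'\perp\bx_i$ with $\bw'^\top\bx_j\ne0$ for all $j\ne i$. Take $\bw=\pm\bx_i+t\bw'$, let $t\to\infty$, and subtract the two identities. This gives $a_i(\sigma(1)-\sigma(-1))=0$, so $a_i=0$.

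The same argument applies to the step function. In that case the identity holds off the hyperplanes $\bx_j^\perp$, and $\mathcal T=\frac12-\frac1{2\pi}\arccos\Sigma$. By the Schur product theorem, the matrix of $\sum_\ell\mathcal T^{d_\ell}$ is positive definite in both cases. Hence $\bK\succ0$, and $\bH\succ0$ for every $\alpha>0$. Continuity in $\alpha$ and the limit $\bH/\alpha\to\kappa\bI$ give the uniform bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}
We use three lemmas, which also serve for Theorem~\ref{thm:super}. The function $G(z)=\int_0^z dq/s'(q)$ is an odd increasing bijection of $\R$, and $\Phi_a(z)=G^{-1}(G(z)+a)$. It lets us express a gate through the integrated residual, a device familiar from diagonal linear networks \citep{woodworth}. Put
\[
D(z,a)=s(\Phi_a(z))-s(z),\qquad\Lambda(a)=\bigl(\log(2+|a|)\bigr)^{1/p}.
\]
Both $\Lambda(a+a')$ and $\Lambda(aa')$ are at most $\Lambda(a)+\Lambda(a')$. Since $|\Phi_a(z)-z|\le C|a|$, condition \eqref{eq:s} gives
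\begin{equation}\label{eq:D}
\partial_aD(z,a)=s'(\Phi_a(z))^2>0,\qquad|\partial_aD|+|\partial_a^2D|\le C\min\bigl(1,e^{C|a|-|z|}\bigr).
\end{equation}

\begin{lemma}\label{lem:J}
The function $J$ is odd and increasing, $|J|\le C\Lambda$, and $J(a)/\Lambda(a)\to1$ as $a\to\infty$. Moreover,
\begin{equation}\label{eq:Jphi}
\Bigl|\int_\R D(z,a)\varphi(z/\alpha)\,dz-\varphi(0)J(a)\Bigr|\le C\Lambda(a)^2/\alpha .
\end{equation}
The function $\Psi$ is an odd $C^1$ bijection of $\R$, and $0<\Psi'(v)<\Psi'(0)=\kappa$ for $v\ne0$.
\end{lemma}

A star denotes the hard version of a tree at initialization:
\[
\bg_i^*=(\one_{z^0_{n,i}>0})_n,\qquad\bmu_i^*=\bmu(\bg_i^*),\qquad c^*_{n,i}=\langle\bpi(0),\partial_n\bmu(\bg_i^*)\rangle .
\]
Define
\[
W_i(v,\eta)=\frac1{\sqrt M}\sum_{m,n}c^*_{n,i}\,D\bigl(z^0_{n,i},\ c^*_{n,i}v+\eta\sgn c^*_{n,i}\bigr),\qquad
\psi_i(\tau)=h_\tau(\bx_i)-\sum_{j\le N}K(\bx_i,\bx_j)u_j(\tau).
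\]
The function $W_i$ depends only on the initialization, and it is nondecreasing in both arguments. Below, $o_P(1)$ denotes a term whose supremum over the stated range of times tends to zero in probability.

\begin{lemma}\label{lem:layer}
Suppose that $\liminf\beta>0$, and fix $R>0$. On the interval where $U(\tau)\le R$, the following hold.
\begin{enumerate}
\item[(a)] $\lambda_{\min}(\widehat\bH_\tau)\ge\lambda_K-o_P(1)$.
\item[(b)] For $i>N$, $\psi_i=o_P(1)$. For $i\le N$,
\[
W_i(\gamma u_i,-\beta^2U^2)-o_P(1)\le\psi_i\le W_i(\gamma u_i,\beta^2U^2)+o_P(1).
\]
\item[(c)] If $\beta$ is also bounded, then for $i,j\le N$, on the interval where $U(\tau)\le R/\alpha$,
\[
h_\tau(\bx_i)=W_i(\gamma u_i,0)+o_P(1),\qquad
\alpha^{-1}\widehat\Theta_\tau(\bx_i,\bx_j)=\one_{i=j}\,\beta\,\partial_vW_i(\gamma u_i,0)+o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lln}
The following limits hold in probability.
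\begin{enumerate}
\item[(a)] If $\beta\to\beta_*\in(0,\infty)$, then $\beta W_i(\cdot,0)\to\Psi$ and $\beta\,\partial_vW_i(\cdot,0)\to\Psi'$, uniformly on compact sets.
\item[(b)] Suppose that $\beta\to\infty$ and $\eps_M\to\eps\in[0,\infty]$, and fix $q\neq0$. Then $W_i(\gamma q,\eta_M)\to\eps\sgn q$ for every deterministic sequence $\eta_M=o(\gamma)$. Also, $W_i(\beta q,\pm1)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Choose $V$ with $\Psi(V)>2\beta_*\|\by\|$. Put $\lambda_V=\frac12\min_{|v|\le V}\Psi'(v)$ and $R=1+\sqrt N\|\by\|/\lambda_V$. Let $\tau_*$ be the first time at which $U=R/\alpha$ or $\gamma\|\bu\|_\infty=V$. Up to and including $\tau_*$, Lemmas~\ref{lem:layer}(c) and~\ref{lem:lln}(a) give, for $i,j\le N$,
\begin{equation}\label{eq:crit}
h_\tau(\bx_i)=\Psi(\gamma u_i)/\beta_*+o_P(1),\qquad
\alpha^{-1}\widehat\Theta_\tau(\bx_i,\bx_j)=\one_{i=j}\Psi'(\gamma u_i)+o_P(1).
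\end{equation}
We always have $|h_\tau(\bx_i)|\le2\|\by\|$. So, with probability tending to one, the first relation excludes $\gamma|u_i|=V$. The second gives $\widehat\bH_\tau\succeq\lambda_V\alpha\bI$, and hence $U\le(R-1)/\alpha$. Thus $\tau_*=\infty$ with probability tending to one.

On this event, $\tilde v_i(t)=\gamma u_i(t/\alpha)$ stays in $[-V,V]$ and satisfies
\[
\tilde v_i'=\beta r_i=\beta_*y_i-\Psi(\tilde v_i)+o_P(1).
\]
The solution $v_i$ stays between $0$ and $\Psi^{-1}(\beta_*y_i)$, so it also lies in $[-V,V]$. Since $\Psi'\ge2\lambda_V$ there,
\[
\tfrac12\tfrac d{dt}(\tilde v_i-v_i)^2\le-2\lambda_V(\tilde v_i-v_i)^2+o_P(1).
\]
Both functions start at zero, so $\sup_t|\tilde v_i-v_i|\to0$ in probability. Substituting in \eqref{eq:crit} proves the two limits. At a test input, Lemma~\ref{lem:layer}(b) gives $|h_\tau(\bx_i)|\le U+o_P(1)=o_P(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:J}}
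\begin{proof}
For $z\ge1$ we have $\min_{[z-1,z]}(1/s')\le G(z)\le z\max_{[0,z]}(1/s')$. By \eqref{eq:s}, $\log G(z)/z^p\to1$ as $z\to\infty$. Consequently $G^{-1}(a)/\Lambda(a)\to1$ as $a\to\infty$, and also $|G^{-1}|\le C\Lambda$ and $\Lambda(G(z))\le C(1+|z|)$. Since $\Lambda$ is subadditive and bounded away from zero,
\begin{equation}\label{eq:Phi}
|\Phi_a(z)|\le C(\Lambda(a)+|z|),\qquad\lim_{a\to\infty}\Phi_a(z)/\Lambda(a)=1\quad\text{for each }z .
\end{equation}

Let $Z$ have distribution function $s$. It is symmetric and has all moments. Since $s(\Phi_a(z))=\Pr(\Phi_{-a}(Z)\le z)$, Fubini's theorem gives, for bounded measurable $\chi$,
\[
\int_\R D(z,a)\chi(z)\,dz=\E\int_{\Phi_{-a}(Z)}^{Z}\chi(z)\,dz .
\]
Take $\chi=1$ and use $\Phi_{-a}(-z)=-\Phi_a(z)$. We obtain $J(a)=\E\,\Phi_a(Z)$, which is odd and increasing. The bound and the asymptotics of $J$ follow from \eqref{eq:Phi} and dominated convergence. The choice $\chi(z)=\varphi(z/\alpha)-\varphi(0)$ satisfies $|\chi(z)|\le|z|/\alpha$ and gives \eqref{eq:Jphi}.

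By \eqref{eq:D}, $J$ is $C^1$ with $J'(a)=\int s'(\Phi_a(z))^2dz>0$. Let $\rho=s'\circ G^{-1}$ and substitute $q=G(z)$. H\"older's inequality gives
\[
J'(a)=\int_\R\rho(q+a)^2\rho(q)\,dq\le\int_\R\rho^3=J'(0).
\]
Equality would force $\rho(\cdot+a)=\rho$. This is impossible for $a\ne0$, because $\rho$ is positive and vanishes at infinity. Now $\Psi'(v)=\bar d\,\varphi(0)\,\E[\xi^2J'(\xi v)]$ has the stated properties. Finally, $\Psi(v)\to\infty$ as $v\to\infty$ by monotone convergence.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}
\begin{proof}
Here $\alpha\to\infty$ and $M\le C\alpha^2$. By the Gaussian tail bound, with probability tending to one every tree has $P\le\log\alpha$. We work on this event and on the interval where $U\le R$. Then $|c_{n,i}|\le C\log\alpha$ by \eqref{eq:basic}.

Call a quantity \emph{negligible} if it is $\mathcal O(\alpha^{-k})$ for every $k$, uniformly over trees and times. Negligible terms remain negligible when multiplied by a power of $\alpha$ or summed over the trees. Let $B=(\log\alpha)^2$. For $|z|\ge B-1$, both $s'(z)$ and $s(z)-\one_{z>0}$ are negligible.

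We divide the trees into three types, using all pairs $(n,i)$ with $i\le N'$.
\begin{itemize}
\item A tree is \emph{crowded} if $|z^0_{n,i}|\le6B$ for at least two pairs.
\item It is \emph{active at $(n,i)$} if it is not crowded and $|z^0_{n,i}|\le B$. This pair is then unique.
\item Otherwise it is \emph{idle}, and all its pairs satisfy $|z^0_{n,i}|>B$.
\end{itemize}
By the density bounds and Markov's inequality, there are $\mathcal O_P(MB^2/\alpha^2)$ crowded trees, and $\mathcal O_P(MB/\alpha)$ trees that are not idle.

\emph{Step 1: confinement.}
In an idle tree, \eqref{eq:gf} shows that every $z_{n,i}$ moves negligibly until some $|z_{n,i}|$ falls to $B-1$. For large $M$, this therefore never happens.

Consider a tree active at $(n,i)$, up to the first time at which some other pair has $|z_{n',j}|=3B$. In the equations for the gates in \eqref{eq:gf}, each term without the factor $s'(z_{n,i})$ has a negligible absolute integral. So do the terms with that factor, over the times at which $|z_{n,i}|\ge B$. Hence $|z_{n,i}|\le B+1$. The gates $n'\ne n$ move negligibly, and
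\[
z_{n,j}(\tau)-z^0_{n,j}=\Sigma_{ij}\bigl(z_{n,i}(\tau)-z^0_{n,i}\bigr)+\text{negligible}.
\]
Each of the other pairs starts above $6B$ in absolute value and moves by at most $2B+2$. For large $M$, it never reaches $3B$.

Thus, in a tree that is not crowded, every gate value except the active one stays negligibly close to its initial hard value. Since $\partial_n\bmu$ does not depend on $g_n$, an active pair satisfies
\begin{equation}\label{eq:c}
|c_{n,i}(\tau)-c^*_{n,i}|\le2U(\tau)/\sqrt M+\text{negligible}.
\end{equation}

\emph{Step 2: motion of an active gate.}
Let $(n,i)$ be active and $j\ne i$. We have $|z_{n,j}|\ge3B$ and $|z_{n,i}|\le B+1$. For large $M$, \eqref{eq:s} gives $s'(z_{n,j})\le e^{-5B^p/2}$ and $s'(z_{n,i})\ge e^{-3B^p/2}$. The ratio $s'(z_{n,j})/s'(z_{n,i})$ is therefore negligible. Dividing the equation for $z_{n,i}$ by $s'(z_{n,i})$ yields
\[
\frac d{d\tau}G(z_{n,i})=\gamma r_ic_{n,i}+\|\br\|_1\cdot\text{negligible}.
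\]
Integrate, using \eqref{eq:c}, $|r_i|\le\dot U$ and $\gamma/\sqrt M=\beta^2$. We obtain
\begin{equation}\label{eq:a}
z_{n,i}(\tau)=\Phi_a(z^0_{n,i})\quad\text{for some $a$ with}\quad|a-\gamma c^*_{n,i}u_i(\tau)|\le\beta^2U(\tau)^2+\text{negligible}.
\end{equation}
If $i>N$, then $r_i=0$, and $a$ itself is negligible.

\emph{Step 3: contribution from the leaves.}
All but a vanishing fraction of the trees are idle, and $\E\langle\bmu^*_i,\bmu^*_j\rangle=K(\bx_i,\bx_j)$. By the law of large numbers, uniformly in $\tau$ and $\tau'$,
\begin{equation}\label{eq:leaf}
\frac1M\sum_m\langle\bmu_i(\tau),\bmu_j(\tau')\rangle=K(\bx_i,\bx_j)+o_P(1).
\end{equation}
This proves (a), since the second term of \eqref{eq:k} is positive semidefinite. Now write
\begin{equation}\label{eq:split}
h_\tau(\bx_i)=\frac1{\sqrt M}\sum_m\langle\bpi(\tau)-\bpi(0),\bmu_i(\tau)\rangle+\frac1{\sqrt M}\sum_m\langle\bpi(0),\bmu_i(\tau)-\bmu_i(0)\rangle .
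\end{equation}
By \eqref{eq:gf}, \eqref{eq:leaf} and $U\le R$, the first term is $\sum_jK(\bx_i,\bx_j)u_j+o_P(1)$. So the second term is $\psi_i+o_P(1)$.

\emph{Step 4: contribution from the gates.}
Crowded trees contribute
\[
\mathcal O_P\Bigl(\frac{MB^2}{\alpha^2}\cdot\frac{\log\alpha}{\sqrt M}\Bigr)=o_P(1)
\]
to the second term of \eqref{eq:split}. The same bound holds for their contribution to $W_i$, whatever its arguments. For a tree active at $(n,i)$, Step~1 gives
\[
\langle\bpi(0),\bmu_i(\tau)-\bmu_i(0)\rangle=c^*_{n,i}D(z^0_{n,i},a)+\text{negligible},
\]
with $a$ as in \eqref{eq:a}. For idle trees, and for trees active at another input, this inner product is negligible. This proves (b) for $i>N$.

Let $i\le N$. By \eqref{eq:D} and \eqref{eq:a}, the quantity $c^*_{n,i}D(z^0_{n,i},a)$ lies, up to a negligible error, between the corresponding summands of $W_i(\gamma u_i,-\beta^2U^2)$ and $W_i(\gamma u_i,\beta^2U^2)$. It remains to discard the summands of $W_i$ with $|z^0_{n,i}|>B$. In these, the second argument of $D$ is at most $\alpha^3$ in absolute value. The flow $\Phi$ has negligible speed on $|z|\ge B-1$, so it moves $z^0_{n,i}$ negligibly in that time. Hence $D$ and $\partial_aD$ are negligible in these summands, and (b) follows.

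\emph{Step 5: the critical scale.}
Now $\alpha\asymp\sqrt M$ and $U\le R/\alpha$, so the errors in \eqref{eq:c} and \eqref{eq:a} are $\mathcal O(\alpha^{-2})$. By \eqref{eq:D},
\[
|W_i(v,\pm\beta^2U^2)-W_i(v,0)|\le C\sqrt M\,\alpha^{-2}\log\alpha\to0 .
\]
Together with (b) and $\|\bu\|_1\le R/\alpha$, this gives the first claim of (c). For the second, compare
\begin{align*}
\alpha^{-1}\widehat\Theta_\tau(\bx_i,\bx_j)&=\mathcal O(1/\alpha)+\frac\alpha M\,\Sigma_{ij}\sum_{m,n}c_{n,i}c_{n,j}s'(z_{n,i})s'(z_{n,j}),\\
\beta\,\partial_vW_i(\gamma u_i,0)&=\frac\alpha M\sum_{m,n}(c^*_{n,i})^2\,\partial_aD(z^0_{n,i},\gamma c^*_{n,i}u_i).
\end{align*}
Crowded trees contribute $\mathcal O_P(B^2\log^2\alpha/\alpha)$ to each line. In the other trees, a summand is negligible unless $(n,i)$ is active and, in the first line, $j=i$. In that case the summand of the first line equals $c_{n,i}^2\,\partial_aD(z^0_{n,i},a)$. By \eqref{eq:D}, \eqref{eq:c} and \eqref{eq:a}, it differs from that of the second line by $\mathcal O(\alpha^{-2}\log^2\alpha)$. These differences contribute $\mathcal O(\alpha^{-1}\log^2\alpha)$ in total.
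\end{proof}

\subsection{Proof of Lemma~\ref{lem:lln}}
\begin{proof}
The number $c^*_{n,i}$ is the difference between the leaf values that $\bx_i$ reaches in the hard tree when gate $n$ is forced left and when it is forced right. It does not depend on $\bw_n$, and neither does the event that the path of $\bx_i$ meets gate $n$. On that event the two leaves are distinct, so $c^*_{n,i}$ has the law of $\xi$ conditionally on all gates. Off that event, $c^*_{n,i}=0$.

The path ends at leaf $\ell$ with probability $2^{-d_\ell}$, so it meets $\bar d$ gates on average. Hence, for every integrable $\chi$ with $\chi(z,0)=0$,
\begin{equation}\label{eq:law}
\sum_n\E\,\chi(z^0_{n,i},c^*_{n,i})=\frac{\bar d}\alpha\,\E\int_\R\chi(z,\xi)\,\varphi(z/\alpha)\,dz .
\end{equation}

(a) Fix $V$, and for $|v|\le V$ let
\[
S(v)=\beta\,\partial_vW_i(v,0)=\frac\alpha M\sum_{m,n}(c^*_{n,i})^2\,\partial_aD(z^0_{n,i},c^*_{n,i}v).
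\]
By \eqref{eq:D}, each summand and its derivative in $v$ are bounded by $Ce^{C|c^*_{n,i}|-|z^0_{n,i}|}$. By \eqref{eq:law} and dominated convergence, $\E S\to\Psi'$ uniformly on $[-V,V]$. The same envelope has second moment at most $C/\alpha$. Since the trees are independent, $S(v)$ and $S'(v)$ have variance at most $C\alpha/M$. Therefore
\[
\E\sup_{|v|\le V}|S-\E S|\le\E|S(0)-\E S(0)|+\int_{-V}^V\E|S'-\E S'|\,dv\le C\sqrt{\alpha/M}\to0 .
\]
This proves the claim for the derivative. The other claim follows by integration, because $W_i(0,0)=\Psi(0)=0$.

(b) Let $v$ and $\eta$ be deterministic with $|v|,|\eta|\le\alpha^3$. This covers all the arguments in the statement for large $M$. We have $D^2\le|D|$ and $\int|D(z,a)|dz=|J(a)|\le C\Lambda(a)$. By \eqref{eq:law} and independence of the trees,
\[
\operatorname{Var}W_i(v,\eta)\le\frac C\alpha\,\E\bigl[\xi^2\Lambda\bigl(\alpha^3(|\xi|+1)\bigr)\bigr]\to0 .
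\]
We compute the mean from \eqref{eq:law}, \eqref{eq:Jphi} and the oddness of $J$, and obtain
\begin{equation}\label{eq:W}
W_i(v,\eta)=\frac{\bar d\,\varphi(0)}\beta\,\E\bigl[|\xi|\,J(|\xi|v+\eta)\bigr]+o_P(1).
\end{equation}
For $(v,\eta)=(\beta q,\pm1)$, the main term is $\mathcal O(\Lambda(\beta)/\beta)$, which tends to zero.

Now let $(v,\eta)=(\gamma q,\eta_M)$. By Lemma~\ref{lem:J}, the ratio $J(|\xi|\gamma q+\eta_M)/\Lambda(\gamma)$ tends to $\sgn q$ for $\xi\ne0$. For large $M$ it is bounded by $C\Lambda(|\xi q|+1)$ in absolute value. Since $\varphi(0)\,\E|\xi|=\sqrt2/\pi$, dominated convergence shows that the main term of \eqref{eq:W} is
\[
(\sgn q+o(1))\,\frac{\sqrt2\,\bar d}\pi\cdot\frac{\Lambda(\gamma)}\beta .
\]
Finally, $\gamma=\beta^2\sqrt M$. For $\beta\ge1$ this gives $0\le\Lambda(\gamma)-(\frac12\log M)^{1/p}\le\Lambda(\beta^2)=o(\beta)$. So the main term equals $(\sgn q+o(1))(\eps_M+o(1))$, which tends to $\eps\sgn q$.
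\end{proof}

\section{Proof of Theorem~\ref{thm:super}}
\begin{proof}
\emph{Part (a).}
Apply Lemma~\ref{lem:layer} with $R=1+2\sqrt N\|\by\|/\lambda_K$. With probability tending to one, $\widehat\bH_\tau\succeq\frac12\lambda_K\bI$ as long as $U\le R$. On that interval $\|\br(\tau)\|\le e^{-\lambda_K\tau/2}\|\by\|$, so $U\le R-1$. The interval is therefore $[0,\infty)$. In particular, Lemma~\ref{lem:layer}(b) holds for all times.

\emph{Part (c).}
The case $\eps=\infty$ is immediate. For finite $\eps$, let $\bar\bu$ minimize the $\lambda_K$-strongly convex function $\frac12\bu^\top\bK\bu-\by^\top\bu+\eps\|\bu\|_1$. Strong monotonicity of its subdifferential gives $\|\bu^\eps(\tau)-\bar\bu\|\le e^{-\lambda_K\tau}\|\bar\bu\|$. So $\bu^\eps$ is bounded, and $h^\eps_\tau\to\bar h=\sum_j\bar u_jK(\cdot,\bx_j)$.

Optimality means that $\by-\bK\bar\bu\in\eps\,\partial\|\bar\bu\|_1$. Thus $\bar h$ is feasible for \eqref{eq:svr}, and $\bar u_i(y_i-\bar h(\bx_i))=\eps|\bar u_i|$. Every feasible $h$ satisfies
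\[
\langle h-\bar h,\bar h\rangle_{\mathcal H_K}=\sum_i\bar u_i(h(\bx_i)-y_i)+\eps\|\bar\bu\|_1\ge0 .
\]
Hence $\|h\|_{\mathcal H_K}^2\ge\|\bar h\|_{\mathcal H_K}^2+\|h-\bar h\|_{\mathcal H_K}^2$, and $\bar h$ is the unique solution.

\emph{Part (b).}
By Lemma~\ref{lem:layer}(b), it suffices to show that $\sup_\tau\|\bu-\bu^\eps\|\to0$ in probability. With $\bpsi=(\psi_i)_{i\le N}$, the definition of $\psi_i$ gives the exact equation
\begin{equation}\label{eq:u}
\dot\bu=\br=\by-\bK\bu-\bpsi .
\end{equation}
Put $\eta_M=\beta^2R^2=\gamma R^2/\sqrt M$, which is $o(\gamma)$, and fix $\omega\in(0,1)$. By Lemma~\ref{lem:layer}(b) and the monotonicity of $W_i$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
W_i(-\gamma R,-\eta_M)-o_P(1)\le\psi_i&\le W_i(\gamma R,\eta_M)+o_P(1)&&\text{at all times},\\
\psi_i&\ge W_i(\gamma\omega,-\eta_M)-o_P(1)&&\text{when }u_i\ge\omega,\\
\psi_i&\le W_i(-\gamma\omega,\eta_M)+o_P(1)&&\text{when }u_i\le-\omega .
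\end{aligned}
\end{equation}
The arguments of $W_i$ are now deterministic, so Lemma~\ref{lem:lln}(b) applies.

If $\eps=\infty$, the last two bounds tend to $+\infty$ and $-\infty$. But $\bpsi=\by-\br-\bK\bu$ is bounded by a constant. So $\sup_\tau\|\bu\|_\infty\le\omega$ with probability tending to one, as required.

Let $\eps<\infty$. With probability tending to one, \eqref{eq:sandwich} gives, at all times,
\[
|\psi_i|\le\eps+\omega,\qquad\text{and}\qquad\psi_i\sgn u_i\ge\eps-\omega\ \text{ whenever }|u_i|\ge\omega .
\]
Whether or not $|u_i|\ge\omega$, these bounds imply $\psi_iu_i\ge\eps|u_i|-C\omega$. Here and below, $C$ is independent of $\omega$. Write \eqref{eq:flow} as $\dot\bu^\eps=\by-\bK\bu^\eps-\bpsi^\eps$, where $|\psi^\eps_i|\le\eps$ and $\psi_i^\eps u_i^\eps=\eps|u_i^\eps|$. Since $\bu^\eps$ is bounded,
\[
(\psi_i-\psi_i^\eps)(u_i-u_i^\eps)=(\psi_iu_i-\psi_i^\eps u_i)+(\eps|u_i^\eps|-\psi_iu_i^\eps)\ge-C\omega .
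\]
Combining this with \eqref{eq:u}, we obtain for almost every $\tau$
\[
\tfrac12\tfrac d{d\tau}\|\bu-\bu^\eps\|^2\le-\lambda_K\|\bu-\bu^\eps\|^2+C\omega .
\]
Both curves start at zero, so $\sup_\tau\|\bu-\bu^\eps\|^2\le C\omega/\lambda_K$. As $\omega$ is arbitrary, (b) follows.

\emph{Part (d).}
At time $t/\alpha$ we have $U\le q/\alpha$, where $q=1+t\sqrt N\|\by\|$. Hence $|\gamma u_i|\le\beta q$, and $\beta^2U^2\le q^2/M\le1$ for large $M$. By Lemma~\ref{lem:layer}(b), the prediction $h_{t/\alpha}(\bx_i)$ lies between $W_i(-\beta q,-1)$ and $W_i(\beta q,1)$, up to $o_P(1)$. Both bounds tend to zero by Lemma~\ref{lem:lln}(b).
\end{proof}

\section{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:init}}
\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Lemma~\ref{lem:kernel}, $\|\bH\|\asymp\alpha$. So (i) implies (ii) by Theorem~\ref{thm:sub}, and (ii) implies (iii) by \eqref{eq:duhamel}.

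Suppose that (i) fails. Pass to a subsequence on which $\beta\to\beta_*\in(0,\infty]$ and $\eps_M$ converges in $[0,\infty]$. Choose $i$ with $y_i\ne0$. Since $\bH/\alpha\to\kappa\bI$,
\[
h^\Theta_{1/\alpha}(\bx_i)\to y_i(1-e^{-\kappa}).
\]
If $\beta_*=\infty$, then $h_{1/\alpha}(\bx_i)\to0$ by Theorem~\ref{thm:super}(d). If $\beta_*<\infty$, the function $y_i-\Psi(v_i(t))/\beta_*$ has derivative $-\Psi'(v_i(t))$ times itself. Theorem~\ref{thm:crit} then gives
\[
h_{1/\alpha}(\bx_i)\to y_i\Bigl(1-\exp\Bigl[-\int_0^1\Psi'(v_i(t))\,dt\Bigr]\Bigr).
\]
Since $v_i(t)\ne0$ for $t>0$, the integral is strictly less than $\kappa$ by Lemma~\ref{lem:J}. In both cases (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
By \eqref{eq:var}, $\|\widehat\bH_0-\bH\|/\|\bH\|=\mathcal O_P(\beta\sqrt\alpha/\alpha)=\mathcal O_P(\sqrt{\alpha/M})$, which tends to zero. Lemma~\ref{lem:kernel} gives $|h^\Theta_\infty(\bx)|\le C/\alpha$ at a test input. Finally, $\beta\to\infty$ and $\eps_M\to0$, so Theorem~\ref{thm:super} applies with $\eps=0$. On the event in its part (a), $U$ is bounded and $h_\infty$ exists by \eqref{eq:gf}. Parts (b) and (c) identify its limit.
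\end{proof}

\end{document}
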